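# Universality and Complexity of Distances between Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Hidden Markov models are compact descriptions of distributions over strings, and comparing two of them is a basic task. Lyngsø and Pedersen left open the complexity of the $\chi^2$ distance, the Kullback-Leibler distance, and most $L_r$-distances. We show that the $\chi^2$ distances between models with rational parameters are exactly the lower semicomputable numbers in $[0,\infty]$, even when the first model is a fixed memoryless source. Hence there is a single pair of models whose distance is finite and encodes the halting problem. The Rényi divergence of every rational order greater than one has the same set of values. We also prove that a homogeneous pointwise distance satisfying a mild smoothness condition is #P-hard unless it is given by a polynomial. This confirms the conjecture of Lyngsø and Pedersen on $L_r$-norms. For every rational $r>1$ we give a matching upper bound, and a fully polynomial randomized approximation scheme that applies to arbitrary models.

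**Keywords** Hidden Markov Models, $\chi^2$ Distance, Rényi Divergence, $L_r$-Norms, Computability, #P Hardness

## 1 Introduction

A hidden Markov model uses finitely many parameters to assign a probability to each of infinitely many strings. Such models are standard in speech recognition [16] and biological sequence analysis [11], where the probability of one string is found by dynamic programming. Comparing two models is harder, since a distance between their distributions involves all strings. Lyngsø and Pedersen [12] asked which of the common distances can be computed efficiently. They proved that the $L_1$- and $L_\infty$-distances are **NP**-hard, and observed that the $L_r$-distance takes polynomial time for every even integer $r$. They conjectured that all other $r$ are hard, and listed the $\chi^2$ and Kullback-Leibler distances as open.

Parts of this question have since been answered. Cortes, Mohri and Rastogi [5] proved **NP**-hardness for odd integers $r$. With Riley [6] they showed that it is **PSPACE**-hard to decide whether the Kullback-Leibler distance is finite. Kiefer [10] proved that comparing the $L_1$-distance with a threshold is undecidable, and that computing it to a given number of bits is #P-hard and possible in polynomial space. Bhattacharyya, Cormode, Fu and Meel [1] gave an approximation scheme for the $L_1$-distance that covers models generating strings of a fixed, polynomial length. Closest to our main result, Chistikov, Kiefer, Murawski and Purser [3] showed that no algorithm approximates the supremum of the ratio between the probabilities that two models give to a string.

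These undecidability results concern algorithms that must handle all pairs of models. They do not imply that any individual distance is an uncomputable number, and the $L_1$-distance never is. In this paper we determine the set of values of the $\chi^2$ distance. It is a series of non-negative computable terms, so it can be approximated from below. We prove that this is the only restriction: *every lower semicomputable number in $[0,\infty]$ is the $\chi^2$ distance between two hidden Markov models with rational parameters.* The alphabet can be binary, both models can give every string positive probability, and the first model can be a fair coin that stops at a geometric time. The $\chi^2$ distance is the variance of the importance weight when samples from one model are used in place of samples from the other, so this variance can equal Chaitin's halting probability. The characterization is analogous to that of Hochman and Meyerovitch [9] for the entropies of multidimensional shifts of finite type, but it arises from one-dimensional finite-state sources.

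Our construction writes the registers of a computation in unary and compares them by exponential weights, an idea due to Freivalds [8] and used by Condon and Lipton [4]. The new step is a noisy version of the computation in which the *reciprocal* of the probability of each history is computed exactly by a non-negative automaton. The total effect of the noise is a computable number, and we cancel it using the recursion theorem.

We then turn to the other distances left open in [12]. We prove a dichotomy for distances that are sums of homogeneous pointwise comparisons. It gives #P-hardness of the $L_r$-distance for every real $r>0$ that is not an even integer, and of the Kullback-Leibler distance between acyclic models with equal supports. Hardness results for particular divergences between probabilistic circuits, a more general class of models, appear in [19]. Finally we show that for rational $r>1$ the $L_r$-distance is no harder than #P and can be approximated efficiently, even if the models have cycles and generate exponentially long strings.

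Sect. 2 fixes notation. Sect. 3 characterizes the values of the $\chi^2$ distance, Sect. 4 proves the dichotomy, and Sect. 5 gives the algorithms. Sect. 6 reviews the resulting status of each distance.

## 2 Hidden Markov Models

We use the models of [12]. A run follows a Markov chain from a start-state to an end-state, and emits a random symbol of a finite alphabet $\Sigma$ in each non-silent state. All probabilities are rational numbers written in binary, and the end-state is reachable from every state. A model $M$ thus defines a probability distribution $P_M$ on $\Sigma^*$. We write $U$ for the distribution $U(s)=3^{-|s|-1}$ on $\{0,1\}^*$. It is generated by a model with a single non-silent state.

A *weighted automaton* consists of a row vector $\pi$, square matrices $A_\sigma$ for $\sigma\in\Sigma$, and a column vector $\eta$, all rational. It computes the function $f(s)=\pi A_s\eta$, where $A_s=A_{s_1}\cdots A_{s_l}$. We call $f$ *regular* if it is computed by an automaton with non-negative entries. Indicator functions of regular languages are regular. Direct sums and tensor products show that sums and pointwise products of regular functions are regular.

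Eliminating the silent states of $M$, cf. [12], gives in polynomial time a non-negative automaton for $P_M$ in *stochastic form*. This means that $\pi\mathbf 1=1$ and $\eta+\sum_\sigma A_\sigma\mathbf 1=\mathbf 1$. The converse is also standard.

**Lemma 1.** *Let $f$ be given by a non-negative automaton, and suppose that $Z=\sum_s f(s)$ is positive and finite. Then $Z$ is rational, and in polynomial time we can compute $Z$ and a hidden Markov model with distribution $f/Z$. The model is acyclic if the automaton is.*

*Proof.* Delete the states that lie on no accepting path of positive weight, and put $A=\sum_\sigma A_\sigma$. The vector $h=\sum_{l\ge0}A^l\eta$ is finite and positive, and $A^lh\to0$. So $A$ has spectral radius less than one, $h=(I-A)^{-1}\eta$, and $Z=\pi h$. Start in state $i$ with probability $\pi_ih_i/Z$. From $i$, stop with probability $\eta_i/h_i$, and move to $j$ while emitting $\sigma$ with probability $A_\sigma(i,j)h_j/h_i$. The factors $h_i$ telescope along every path. To emit in states, make the existing states silent and insert a non-silent state in each transition. □

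For $\alpha>1$ let

$$S_\alpha(P,Q)=\sum_{s:\,P(s)>0}P(s)^\alpha Q(s)^{1-\alpha},$$

where a term with $Q(s)=0$ is infinite. The Rényi divergence of order $\alpha$ is $(\log S_\alpha)/(\alpha-1)$, and

$$\chi^2(P,Q)=\sum_s\frac{(P(s)-Q(s))^2}{Q(s)}=S_2(P,Q)-1 .$$

A real number is *computable* if a program approximates it to any requested precision. A number in $[0,\infty]$ is *lower semicomputable* if it is the supremum of a computable sequence of rationals. Let $\varphi_e$ be the partial function on $\mathbf N=\{0,1,\dots\}$ computed by program $e$, and define

$$\omega_e=\sum_{i\in\operatorname{dom}\varphi_e}2^{-\varphi_e(i)}. \tag{1}$$

From a program for a sequence of rationals with supremum $\omega\ge0$ we can compute an $e$ with $\omega_e=\omega$. To do so, round the sequence down to dyadic numbers of increasing precision, take running maxima starting from $0$, and split the increments into terms $2^{-j}$ with $j\in\mathbf N$.

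We will use Kleene's recursion theorem [17]: from a program for a total computable function $h$ one can compute an $e$ with $\varphi_e=\varphi_{h(e)}$.

## 3 Realizing a Number as a $\chi^2$ Distance

We first express $\omega_e$ through the signs of an integer automaton, and then determine these signs by a random experiment. This turns $\omega_e$, up to a computable error, into a sum of reciprocals of a regular function, and then into a distance. The first step is a counting version of the familiar encodings behind the undecidability of threshold problems for probabilistic automata, cf. [15].

**Lemma 2.** *From $e$ we can compute an alphabet $\Gamma$, weights $\lambda_\gamma\in\{1,\frac12\}$ for $\gamma\in\Gamma$, and a weighted automaton $(v,(G_\gamma),\beta)$ with integer entries, such that $g(c)=vG_c\beta$ is non-zero for every $c\in\Gamma^*$ and*

$$\sum_{c:\,g(c)>0}\lambda(c)=\omega_e,\qquad\text{where }\lambda(c)=\prod_t\lambda_{c_t}.$$

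*Proof.* From $e$ we can construct a deterministic counter program for $\varphi_e$ [13]. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

We turn the program into a finite directed graph acting on integer counters, all initially zero. Each edge increments a counter, decrements a counter, tests a counter, or does nothing. A sequence of edges is *valid* if it is a walk from the initial node to the final node and every test finds its counter equal to zero.

The initial node has a loop that increments the input counter, and an edge to the first instruction. An increment instruction is a single edge, and the zero branch on a counter $y$ is an edge testing $y$. The non-zero branch uses a spare counter $z$ and follows the pattern

$$\text{dec }y;\quad(\text{dec }y;\ \text{inc }z)^*;\quad\text{test }y;\quad(\text{inc }y;\ \text{dec }z)^*;\quad\text{test }z .$$

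If $y=z=0$ on entry, the tests cannot be passed. If $y\ge1$ and $z=0$, they can be passed in exactly one way, and the net effect is to decrement $y$. The halting node has a loop that decrements the output counter, and an edge to the final node that tests this counter. This last loop has weight $\frac12$, and all other edges have weight $1$. There is now exactly one valid sequence for each $i\in\operatorname{dom}\varphi_e$, of weight $2^{-\varphi_e(i)}$, and there are no others.

Let $\Gamma$ be the set of edges. For any $c\in\Gamma^*$, let $\operatorname{err}(c)$ be the number of places where $c$ fails to be a walk from the initial to the final node, plus the sum of the squares of the values found by its tests. While reading $c$, maintain a vector containing the constant $1$, each counter and its square, the indicator vector of the current node, and the error so far. Since $(y\pm1)^2=y^2\pm2y+1$, each edge acts on this vector by an integer matrix. Hence $g(c)=1-2\operatorname{err}(c)$ is computed by an integer automaton. It is odd, and it is positive exactly when $c$ is valid. □

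For integers $y$, $u\ge0$ and $N\ge1$, put

$$\psi(y)=\frac1{1+2^{-y}},\qquad \nu(y)=\frac1{2^{-y}+3+2^{y+1}},\qquad \mu_N(u)=\frac N{(u+N)(u+N+1)}. \tag{2}$$

We have $\nu(y)=\psi(y+1)-\psi(y)$ and $\mu_N(u)=\frac N{u+N}-\frac N{u+N+1}$. So $\nu$ is a probability distribution on $\mathbf Z$, and $\mu_N$ is one on $\mathbf N$.

Let $k$ be the dimension of the automaton in Lemma 2, and let $B$ be a positive integer. For $c=c_1\cdots c_T$, put $N=B^{T+1}$ and consider the following experiment. Draw $u$ from $\mu_N$. Independently, draw row vectors $\xi_1,\dots,\xi_T\in\mathbf Z^k$ whose coordinates are independent with distribution $\nu$. Set

$$x_0=uv,\qquad x_t=x_{t-1}G_{c_t}+\xi_t\quad(1\le t\le T), \tag{3}$$

and accept with probability $\psi(x_T\beta)$. Let $p(c)$ be the overall probability of acceptance. The scale $u$ is typically so large that the noise does not affect the sign of $x_T\beta$.

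**Lemma 3.** *From $e$ and a rational $\epsilon>0$ we can compute $B$, and a program computing a real number $\delta$, such that $|\delta|\le\epsilon$ and*

$$\sum_{c\in\Gamma^*}\lambda(c)p(c)=\omega_e+\delta .$$

*Proof.* Choose an integer $H\ge2$ such that $\|\beta\|_1\le H$ and $\|G_\gamma z\|_1\le H\|z\|_1$ for all $\gamma$ and all column vectors $z$. Let $\zeta$ be one more independent variable with distribution $\nu$. Since $\Pr[\zeta<y]=\psi(y)$ for integers $y$, we may take acceptance to be the event $x_T\beta-\zeta>0$. By (3),

$$x_T\beta-\zeta=u\,g(c)+Y,\qquad Y=\sum_{t=1}^T\xi_tG_{c_{t+1}}\cdots G_{c_T}\beta-\zeta ,$$

and $Y$ is independent of $u$.

For $y\ge1$ we have $\Pr[\zeta\ge y]<2^{-y}$ and $\Pr[\zeta\le-y]<2^{1-y}$, so $\mathbf E|\zeta|<3$. Therefore

$$\mathbf E|Y|\le3(1+H+\dots+H^T)\le3H^{T+1}-1 .$$

Write $[g(c)>0]$ for the indicator of $g(c)>0$. As $|g(c)|\ge1$, the decision agrees with this indicator whenever $u>|Y|$. Each value of $u$ has probability at most $1/N$, so

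$$\bigl|p(c)-[g(c)>0]\bigr|\le\Pr\bigl[u\le|Y|\bigr]\le\frac{\mathbf E|Y|+1}{N}\le3(H/B)^{T+1}. \tag{4}$$

Take $B\ge\max\{2|\Gamma|H,\,6H/\epsilon\}$ and define

$$\delta=\sum_c\lambda(c)\bigl(p(c)-[g(c)>0]\bigr).$$

By (4), the terms with $|c|=T$ have total absolute value at most $(3H/B)2^{-T}$. So the series converges absolutely at a known rate, and $|\delta|\le\epsilon$. Each $g(c)$ can be evaluated exactly. Each $p(c)$ can be computed to any precision by listing outcomes of the experiment until their total probability is close to one. Hence $\delta$ is computable from $e$ and $\epsilon$. The identity follows from Lemma 2, with both sides infinite if $\omega_e=\infty$. □

The reciprocals of the functions in (2) expand into sums with positive coefficients. This is what the next lemma uses.

**Lemma 4.** *From $e$ and $B$ we can construct a regular language $L$ and a regular function $q$, positive on $L$ and zero elsewhere, such that*

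$$\sum_{w\in L}\frac1{q(w)}=\sum_{c\in\Gamma^*}\lambda(c)p(c).$$

*Proof.* Add to $\Gamma$ a symbol $\#$ and symbols $+_i$ and $-_i$ for $1\le i\le k$. For $x\in\mathbf Z^k$, let $\langle x\rangle$ consist of $k$ runs. The $i$th run writes the $i$th coordinate of $x$ in unary, using $+_i$ or $-_i$ according to its sign. Let $L$ consist of all strings

$$w=\#^u\,c_1\langle x_1\rangle\,c_2\langle x_2\rangle\cdots c_T\langle x_T\rangle$$

with $u,T\ge0$, $c_t\in\Gamma$ and $x_t\in\mathbf Z^k$. This language is regular. Through (3), its strings correspond bijectively to the tuples $(c,u,\xi_1,\dots,\xi_T)$. Define $q$ on $L$ by

$$\frac1{q(w)}=\lambda(c)\,\mu_N(u)\,\psi(x_T\beta)\prod_{t=1}^T\prod_{i=1}^k\nu(\xi_{t,i}),\qquad N=B^{T+1}.$$

The required identity holds by the definition of $p(c)$. It remains to show that $q$ is regular.

By (2), for $w\in L$,

$$q(w)=\frac1{\lambda(c)}\Bigl(\frac{u^2+u}N+2u+N+1\Bigr)q_0(w),$$

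$$q_0(w)=\bigl(1+2^{-x_T\beta}\bigr)\prod_{t,i}\bigl(2^{-\xi_{t,i}}+3+2\cdot2^{\xi_{t,i}}\bigr).$$

As functions of $w$, the quantities $1/\lambda(c)$, $N$ and $1/N$ have non-negative automata with one state, and $u$ has one with two states. We may also multiply by the indicator of $L$. So it suffices to find a non-negative automaton that agrees with $q_0$ on $L$.

Put $\kappa(-1)=1$, $\kappa(0)=3$ and $\kappa(1)=2$. For a column vector $z\in\{-1,0,1\}^k$, let $\kappa(z)$ be the product of these values over its coordinates. Expanding $q_0$ and substituting $\xi_t=x_t-x_{t-1}G_{c_t}$ gives

$$q_0(w)=\sum_{z_1,\dots,z_T\in\{-1,0,1\}^k}\ \sum_{y_T\in\{0,\beta\}}\ \prod_{t=1}^T\kappa(z_t)\prod_{t=0}^T2^{\,x_t(z_t-y_t)}, \tag{5}$$

where $z_0=0$ and $y_{t-1}=G_{c_t}z_t$ for $1\le t\le T$. Note that $\beta\ne0$, since $g$ does not vanish.

The states of the automaton are the pairs $(z,y)$, where $z\in\{-1,0,1\}^k$ and $y$ is $0$, $\beta$, or one of the finitely many vectors $G_\gamma z'$ with $z'\in\{-1,0,1\}^k$. Its non-zero weights are as follows.

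- States with $z=0$ have initial weight $1$. States with $y\in\{0,\beta\}$ have final weight $1$.
- State $(z,y)$ has a loop on $\#$ of weight $2^{v(z-y)}$, and loops on $\pm_i$ of weight $2^{\pm(z-y)_i}$.
- On $\gamma\in\Gamma$ there is a transition from $(z,y)$ to $(z',y')$ of weight $\kappa(z')$ whenever $y=G_\gamma z'$.

An accepting path on $w$ stays in one state $(z_t,y_t)$ while it reads the block for $x_t$, and collects the factor $2^{x_t(z_t-y_t)}$ there. The transition on $c_{t+1}$ verifies the choice of $y_t$. So the accepting paths, with their weights, are exactly the terms of (5). □

**Lemma 5.** *Let $\alpha>1$ and $\epsilon>0$ be rational, and let $L$ and $q$ be as in Lemma 4. We can construct models $M$ and $M'$ with full support on $\{0,1\}^*$, and a program computing a real number $\delta'$, such that $|\delta'|\le\epsilon$ and*

$$S_\alpha(P_M,P_{M'})=1+\delta'+\sum_{w\in L}\frac1{q(w)} .$$

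*If $\alpha=2$, then $P_M=U$.*

*Proof.* Write $\alpha=1+a/b$ with $a$ and $b$ coprime positive integers. Let $\ell$ be a large multiple of $a$, and put $\theta=3^{-\ell/a}$. Give the symbols of $L$ distinct binary codes of length $\ell$. Let $\hat w$ be the concatenation of the codes of the symbols of $w$, followed by $0^{\ell-1}$. Then $K=\{\hat w\mid w\in L\}$ is a regular language, and $U(\hat w)=\theta^{a(|w|+1)}$. On $K$ define

$$P(\hat w)=\theta^{a(|w|+1)}q(w)^{a-1},\qquad Q(\hat w)=\theta^{(a+b)(|w|+1)}q(w)^{a+b-1}.$$

Extended by zero, both functions are regular. Indeed, they are regular as functions of $w$, and we can replace each transition and each final weight by a chain that reads the corresponding bits. Moreover,

$$P(\hat w)^\alpha Q(\hat w)^{1-\alpha}=P(\hat w)\bigl(\theta^{|w|+1}q(w)\bigr)^{-a}=\frac1{q(w)} .$$

From the automaton for $q$ we can compute a constant $C$, independent of $\ell$, with $q(w)\le C^{|w|+1}$. So the total masses $U(K)$, $P(K)$ and $Q(K)$ tend to zero at a computable rate as $\ell$ grows. Once finite, they are rational by Lemma 1. For $s\notin K$ put

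$$P(s)=\frac{1-P(K)}{1-U(K)}\,U(s),\qquad Q(s)=\frac{1-Q(K)}{1-U(K)}\,U(s).$$

For large $\ell$, both $P$ and $Q$ are now regular probability distributions with full support, and Lemma 1 gives the models. The strings outside $K$ contribute $(1-P(K))^\alpha(1-Q(K))^{1-\alpha}$ to $S_\alpha$. We call this number $1+\delta'$, and take $\ell$ large enough that $|\delta'|\le\epsilon$. If $\alpha=2$, then $a=1$ and $P=U$. □

We can now remove the errors $\delta$ and $\delta'$ and obtain the main result.

**Proposition 1.** *Let $\alpha>1$ be rational. A number $\omega\in[0,\infty]$ equals $S_\alpha(P_M,P_{M'})-1$ for some hidden Markov models $M$ and $M'$ if and only if it is lower semicomputable. The models can be chosen with full support on $\{0,1\}^*$, and with $P_M=U$ if $\alpha=2$. For $\omega>0$ they can be computed from a program for $\omega$ and a positive rational lower bound on $\omega$.*

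*Proof.* The quantity $S_\alpha$ is either infinite or the sum of a series of uniformly computable non-negative terms. So the condition is necessary.

For $\omega=0$, let both distributions be $U$. Otherwise fix a rational $\epsilon$ with $0<2\epsilon<\omega$. For every program $e$, Lemmata 2–5 produce models $M_e$ and $M'_e$ with

$$S_\alpha(P_{M_e},P_{M'_e})-1=\omega_e+\delta_e,\qquad|\delta_e|\le2\epsilon. \tag{6}$$

They also produce a program computing $\delta_e$. These constructions terminate for every $e$, regardless of where $\varphi_e$ is defined.

The number $\omega-\delta_e$ is positive, and it is lower semicomputable uniformly in $e$. By the remark after (1), there is a total computable function $h$ with $\omega_{h(e)}=\omega-\delta_e$ for all $e$. The recursion theorem gives an $e$ with $\varphi_e=\varphi_{h(e)}$. For this $e$ we have $\omega_e=\omega-\delta_e$, so (6) has the value $\omega$. Every step is effective. □

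The map $\omega\mapsto\log(1+\omega)/(\alpha-1)$ permutes the lower semicomputable numbers in $[0,\infty]$. So these numbers are also exactly the Rényi divergences of order $\alpha$.

**Corollary 1.** *The following hold for models $M$ with full support on $\{0,1\}^*$.*

1. *There is a model $M$ such that $\chi^2(U,P_M)$ lies in $(0,1)$ and its binary digits decide the halting problem.*
2. *For any rationals $0<x<y$, no algorithm distinguishes the models with $\chi^2(U,P_M)=x$ from those with $\chi^2(U,P_M)=y$.*
3. *Deciding whether $\chi^2(U,P_M)$ is finite is $\Sigma^0_2$-complete.*

*Proof.* For the first claim, apply Proposition 1 to Chaitin's halting probability [2]. For the second, apply its effective version to the number that is $y$ if a given program halts and $x$ otherwise.

For the third, finiteness says that some integer bounds all partial sums, which is a $\Sigma^0_2$ condition. Conversely, change a given program so that it outputs $0$ whenever it halts. For the resulting $e$ we have $\omega_e=|\operatorname{dom}\varphi_e|$, so (6) is finite exactly when this domain is finite. That property is $\Sigma^0_2$-complete [17]. □

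The order of the arguments matters. The function $P_M^2/U$ is regular, so by Lemma 1 the reverse distance $\chi^2(P_M,U)$ is always rational or infinite.

## 4 Computing Pointwise Distances

The other distances left open in [12] do not behave like $\chi^2$. The length of a generated string has an exponential tail, and a string of length $l$ has probability either zero or $2^{-O(l+1)}$, with computable constants. So the $L_r$-distances for rational $r\ge1$, and the finite values of the Kullback-Leibler distance, can be computed by truncating their series. The question for these distances is the running time.

As in [12], we consider distances of the form

$$D_d(P,Q)=\sum_sd(P(s),Q(s)).$$

Call $d$ *admissible* if it is continuous on $(0,\infty)^2$, is infinitely differentiable near at least one point, and satisfies $d(tx,ty)=t^rd(x,y)$ for some $r>0$ and all $t>0$. Values on the axes are taken as limits, and $d(0,0)=0$. To *compute* $D_d$ means to find it within $2^{-m}$, given two models and $m$ in unary. Hardness refers to polynomial-time Turing reductions.

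The reduction in [12] recovers a whole histogram of probabilities by solving a linear system whose size grows with the input. We isolate one entry of such a histogram with a finite difference of fixed order.

**Lemma 6.** *Let $d$ be continuous on $(0,\infty)^2$ and not a polynomial. For every $k\ge1$ there are equally spaced rational points $z_0,\dots,z_k\in(0,\infty)^2$ on a line such that $\sum_j(-1)^j\binom kjd(z_j)\ne0$.*

*Proof.* Suppose not. By continuity, all $k$th differences vanish along every horizontal and vertical half-line. On such a half-line, $d$ agrees at the positive multiples of $2^{-i}$ with a polynomial of degree less than $k$. These polynomials agree at the positive integers, so they are all equal, and by continuity they equal $d$ on the whole half-line. Lagrange interpolation now gives $d(x,y)=\sum_{i=1}^k\ell_i(x)d(i,y)$ with polynomials $\ell_i$. Each $d(i,y)$ is a polynomial in $y$, so $d$ is a polynomial. □

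**Proposition 2.** *Let $d$ be admissible. If $d$ is a polynomial with rational coefficients, then $D_d$ can be computed exactly in polynomial time. If $d$ is not a polynomial, then computing $D_d$ is #P-hard, even for acyclic models over $\{0,1\}$ with equal supports.*

*Proof.* An admissible polynomial has no constant term. Each of its monomials gives a summable regular function $P_M^iP_{M'}^j$ with an automaton of polynomial size. The sum of this function is zero if the automaton has no accepting path, and is otherwise given by Lemma 1.

Now let $d$ be non-polynomial, with degree of homogeneity $r$. Fix an integer $k\ge r+1$ and points $z_j$ as in Lemma 6, and let $c_0\ne0$ be the corresponding difference. Fix also a rational point $t\in(0,\infty)^2$ near which $d$ is smooth. A $k$th difference of a smooth function with step $O(1/\rho)$ is $O(\rho^{-k})$. Hence, as $\rho\to\infty$,

$$\sum_j(-1)^j\binom kjd(z_j+\rho t)=\rho^r\sum_j(-1)^j\binom kjd(t+z_j/\rho)=O(1/\rho). \tag{7}$$

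Let $F$ be a CNF formula with $n$ variables and $l\ge8$ clauses, each on three distinct variables, with repeated clauses allowed. Counting its satisfying assignments, whose number we denote by $\#F$, is #P-hard [18]. We may assume that $n$ is large. For $s\in\{0,1\}^n$ let $V(s)$ be the number of clauses violated by $s$. This function has an acyclic non-negative automaton with one chain of states per clause, and $\sum_sV(s)=l2^{n-3}$.

Put $R=4^n$ and $\tau=1/(CRl2^n)$, where $C$ is a large integer depending only on $t$ and the $z_j$. For $0\le j\le k$ define

$$\bigl(P_j(s),Q_j(s)\bigr)=\tau\bigl(z_j+RV(s)\,t\bigr),\qquad s\in\{0,1\}^n .$$

Both total masses are less than one, and we give the remaining masses to the empty string. These remaining masses depend only on $n$, $l$ and $j$. Lemma 1 turns $P_j$ and $Q_j$ into acyclic models with equal supports.

Let $X(F)=\sum_j(-1)^j\binom kjD_d(P_j,Q_j)$. A satisfying assignment contributes exactly $\tau^rc_0$ to $X(F)$. By (7), every other assignment contributes $O(\tau^r/R)$. So

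$$X(F)=X_0+\tau^rc_0\bigl(\#F+O(2^{-n})\bigr),$$

where $X_0$, the contribution of the empty string, depends only on $n$ and $l$.

Take two more formulas with the same $n$ and $l$. Let $F_0$ contain all eight clauses on three variables, and let $F_1$ repeat a single clause. Then $\#F_0=0$ and $\#F_1=7\cdot2^{n-3}$, so

$$\#F=7\cdot2^{n-3}\,\frac{X(F)-X(F_0)}{X(F_1)-X(F_0)}+O(2^{-n}).$$

Since $\log(1/\tau)=O(n+\log l)$, polynomially many bits of $3(k+1)$ distances determine $\#F$. □

**Corollary 2.** *For every real $r>0$ that is not an even integer, computing the $L_r$-distance between two hidden Markov models is #P-hard. The same holds for the Kullback-Leibler and $\chi^2$ distances, and for the squared Hellinger distance $\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$. All of these remain hard for acyclic models with equal supports.*

*Proof.* The functions $|x-y|^r$, $x\log(x/y)$, $(x-y)^2/y$ and $(\sqrt x-\sqrt y)^2$ are admissible and not polynomials. An oracle for the $L_r$-distance also gives its $r$th power, since the digits of $r$ can be read from the distance $2^{1/r}$ between two point masses. □

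The quantity called the Hellinger distance in [12] is a normalized Euclidean distance. It differs from the one above, and it is tractable.

## 5 Approximating $L_r$-Distances

Fix a rational $r>1$. A model with cycles may put most of its mass on exponentially long strings, so we cannot afford to unroll it. However, strings of very small probability are negligible in the $L_r$-norm, and we show that the remaining strings have short descriptions.

A *predictor* is a deterministic finite automaton in which each state names a guess for the next input symbol. The pigeonhole step in the following lemma is that of Morse and Hedlund [14].

**Lemma 7.** *Let $P$ be given by an automaton in stochastic form with $n$ states. In polynomial time we can construct a predictor that, for every $b$, makes at most $n(b+1)$ mistakes on each string $s$ with $P(s)\ge2^{-b}$.*

*Proof.* Call $z\in\Sigma^n$ *likely* if $(A_z\mathbf 1)_i>\frac12$ for some state $i$. Each state gives at most one likely string. It can be found one symbol at a time, since each of its prefixes is also emitted with probability greater than $\frac12$.

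If there is no likely string, take any predictor. Otherwise let $Z_j$ be the set of prefixes of length $j$ of likely strings. We have $1=|Z_0|\le\dots\le|Z_n|\le n$, so $|Z_j|=|Z_{j+1}|$ for some $j<n$. Each string in this $Z_j$ has exactly one extension in $Z_{j+1}$. The predictor guesses this extension whenever the last $j$ symbols form a string in $Z_j$, and otherwise guesses a fixed symbol. It only needs to remember the longest suffix of its input that lies in $Z_0\cup\dots\cup Z_j$, so it has at most $n^2$ states.

Call a substring of $s$ of length $n$ a *window*. Every matrix $A_z$ has row sums at most $1$, and at most $\frac12$ if $z$ is a window that is not likely. So $s$ has at most $b$ pairwise disjoint windows that are not likely. Grouping the windows by starting position modulo $n$, we see that at most $nb$ are not likely. The $(j+1)$st symbol of a likely window is guessed correctly, and fewer than $n$ positions of $s$ are not the $(j+1)$st position of any window. This gives the bound. If there is no likely string, the same count shows that $|s|<n(b+1)$. □

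A *layered sum* is an expression

$$\sum_{F_1\in\mathcal F_1,\dots,F_l\in\mathcal F_l}|\pi F_1\cdots F_l\,\eta|^r,$$

where $\pi$ and $\eta$ are rational vectors and each $\mathcal F_i$ is an explicitly given list of rational matrices.

**Lemma 8.** *Given models $M$ and $M'$, and $m$ in unary, we can construct in polynomial time a collection of layered sums whose total is within $2^{-m}$ of $\|P_M-P_{M'}\|_r^r$.*

*Proof.* Take the disjoint union of the two automata in stochastic form, and let $n$ be its number of states. With suitable initial vectors it computes both $P=(P_M+P_{M'})/2$ and $f=P_M-P_{M'}$.

Since $|f|\le2P$, the strings with $P(s)<2^{-b}$ contribute at most $2^{r-b(r-1)}$ to $\|f\|_r^r$. Choose an integer $b=O(m+1)$ that makes this at most $2^{-m-1}$. Each remaining string has length at most $2^b$ times the expected length under $P$, which we find by solving a linear system. So we can compute a polynomially bounded $K$ such that these strings are shorter than $2^K$. The predictor of Lemma 7 makes at most $J=n(b+1)$ mistakes on each of them.

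Form the product of the automaton for $f$ with the predictor. Let it have $n'$ states, initial vector $\pi$ and final vector $\eta$. Let $C$ be the matrix of the steps that emit the guessed symbol. Let $E_\sigma$ be the matrix of the steps that emit $\sigma$ when $\sigma$ is not the guess. Consider

$$\pi\,C^{k_0}E_{\sigma_1}C^{k_1}\cdots E_{\sigma_j}C^{k_j}\,\eta. \tag{8}$$

As the predictor is deterministic, at most one string $s$ consists of $k_0$ correctly guessed symbols, a wrongly guessed $\sigma_1$, then $k_1$ correctly guessed symbols, and so on. The value (8) is $f(s)$ if this string exists, and zero otherwise. Every string arises from exactly one tuple. Hence the sum of the $r$th powers of the absolute values of (8), over all tuples with $j\le J$ and all $k_i<2^K$, is within $2^{-m-1}$ of $\|f\|_r^r$.

For each $j$ this is a layered sum with at most $l=(J+1)(K+1)$ layers. Indeed, by binary expansion, choosing a power of $C$ below $2^K$ amounts to choosing one matrix from each list $(I,C^{2^i})$ with $0\le i<K$.

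It remains to bound the bit length. Compute the matrices $C^{2^i}$ by repeated squaring, rounding entries down to $p$ bits each time. All matrices remain non-negative with row sums at most $1$. In the maximum row sum norm, a squaring at most doubles the error and a rounding adds at most $n'2^{-p}$. As $\|\pi\|_1=2$, each value (8) changes by at most $2l\,2^Kn'2^{-p}$ and stays in $[-2,2]$. The function $|x|^r$ is Lipschitz on this interval, and the logarithm of the number of terms is polynomial. So a polynomially bounded $p$ keeps the total change below $2^{-m-1}$. □

To evaluate layered sums we use the subspace sampling theorem of Dasgupta et al. [7]. For fixed $r\ge1$ it gives a randomized polynomial-time algorithm with the following guarantee. The input is a list of $N$ rational row vectors $x_i$ of dimension $n$, and parameters $\epsilon,\delta>0$. With probability at least $1-\delta$, the output is a list of $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$ rescaled input vectors $x'_j$ such that

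$$(1-\epsilon)\sum_i|x_iy|^r\le\sum_j|x'_jy|^r\le(1+\epsilon)\sum_i|x_iy|^r\qquad\text{for all }y\in\mathbf R^n. \tag{9}$$

The theorem requires only lower bounds on the sampling probabilities, so we may take these to be at least $1/N$. The scaling factors then lie in $[1,N]$ and can be rounded to $O(\log(N/\epsilon))$ bits. Applying such a theorem one layer at a time is the method used for $r=1$ in [1].

**Proposition 3.** *Let $r>1$ be a fixed rational, and let $M$ and $M'$ be arbitrary hidden Markov models.*

- *The distance $\|P_M-P_{M'}\|_r$ can be computed in polynomial time with a #P oracle. So computing it is equivalent to #P unless $r$ is an even integer.*
- *The distance can be approximated within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in $1/\epsilon$ and the bit length of the models.*

*Proof.* Each term of a layered sum can be computed in polynomial time to polynomially many bits. After scaling, we therefore need a sum of exponentially many non-negative integers, each computable in polynomial time. This is a #P function. The first claim now follows from Lemma 8 and Corollary 2.

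For the second claim, let $0<\epsilon<1$ and $f=P_M-P_{M'}$. Compute the rational number $\|f\|_2^2$ by Proposition 2. If it is zero, we are done. Otherwise

$$\|f\|_2^2\le\|f\|_1\|f\|_\infty\le2\|f\|_r$$

gives a positive lower bound on $\|f\|_r$ of polynomial bit length. So we can apply Lemma 8 with a polynomially bounded $m$ such that $2^{-m}\le\frac\epsilon4\|f\|_r^r$.

It remains to approximate each layered sum within a factor $1\pm\epsilon/4$. Let $X_0$ be the list containing only $\pi$. Obtain $X_i$ by applying (9), with error $\epsilon'=\epsilon/(8l)$, to the list of all vectors $xF$ with $x\in X_{i-1}$ and $F\in\mathcal F_i$. Define

$$\Phi_i=\sum_{x\in X_i}\ \sum_{F_{i+1},\dots,F_l}|xF_{i+1}\cdots F_l\,\eta|^r .$$

Summing (9) over the vectors $y=F_{i+1}\cdots F_l\eta$ shows that $\Phi_i$ is within a factor $1\pm\epsilon'$ of $\Phi_{i-1}$. The number $\Phi_0$ is the layered sum, while $\Phi_l$ has polynomially many terms and can be evaluated directly.

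Every vector that occurs is a product of $\pi$, at most $l$ input matrices and at most $l$ scaling factors, so it has polynomial bit length. There are polynomially many calls to the sampling algorithm, and we choose $\delta$ so that all of them succeed with probability at least $3/4$. Adding the estimates and taking the $r$th root gives the result. □

## 6 Conclusion

The distances left open in [12] differ greatly in difficulty. The $L_r$-distance is computable in polynomial time for even integers $r$, and is #P-hard for every other real $r>0$, which proves the conjecture. For the other rational $r>1$ it is equivalent to #P, and it has a fully polynomial randomized approximation scheme. The Kullback-Leibler distance has computable values, but it is #P-hard even for acyclic models with equal supports. The $\chi^2$ distance takes every lower semicomputable value in $[0,\infty]$, so even the distance between two fixed models can be finite and uncomputable.

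Our methods do not cover every case. Proposition 1 uses the rationality of $\alpha$ to balance the two models exactly, and the models it builds have many transitions of probability zero. It therefore says nothing about irrational orders, or about models whose parameters are all positive. Lemma 8 discards improbable strings, which is not possible for $r=1$. So it does not close the gap between #P and **PSPACE** left in [10] for the $L_1$-distance.
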